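# A Sharp Lower Bound on the Conditioning of Toeplitz Matrices with Many Levinson Breakdowns

Claude

*Autonomous unpublished manuscript*

## Abstract

Look-ahead Levinson algorithms step over singular leading principal submatrices of a Toeplitz matrix, and they rely on the remaining ones being well conditioned. We determine how well conditioned these can be. Suppose that, in a Toeplitz matrix of order $N+1$, there are $L$ nonsingular leading submatrices that are each followed by a singular one. Then one of these $L$ submatrices has spectral condition number at least $(4/\pi^2)\log L-\mathcal O(\log\log N)$. A skew-symmetric example shows that $4/\pi^2$ is best possible. We also count the look-ahead steps that skip a submatrix substantially worse than the accepted ones. If the matrix and the inverses of its accepted submatrices have bounded norm, there are $\mathcal O(h)$ such steps of length at most $h$, independently of $N$, and $\mathcal O(\sqrt N)$ in all. Both orders are attained. As a by-product, for every bounded symbol, the Hausdorff distance between the singular values of consecutive Toeplitz sections tends to zero.

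## 1 Introduction

Let $T_N$ be a complex Toeplitz matrix, with leading principal submatrices

$$T_n=[\,t_{i-j}\,]_{i,j=0,\dots,n},\qquad n=0,1,\dots,N. \tag{1.1}$$

The Levinson algorithm solves a system with matrix $T_N$ by passing through the matrices (1.1) in turn. We say that a *breakdown* occurs at $n<N$ if $T_n$ is nonsingular and $T_{n+1}$ is singular. The algebraic structure of breakdowns is well understood [5, 9]. The look-ahead algorithms of Chan and Hansen [3], Freund and Zha [6], and Gutknecht [8] treat near-breakdowns as well. They accept only a subsequence of (1.1), and their accuracy depends on the conditioning of the accepted matrices.

A particular feature of the algorithm in [6] is that look-ahead steps may follow one another without restriction. Its authors observe that true look-ahead steps are usually few [6, Section 6.2]. They also test a family in which every third submatrix is nearly singular, and they describe the others as well conditioned [6, Example 3]. This raises the question of how many breakdowns are compatible with good conditioning of the submatrices in between.

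In this paper, we answer this question. Denote by $\kappa$ the spectral condition number. Let $K(N,L)$ be the infimum of all $K$ for which some Toeplitz matrix $T_N$ has $L$ breakdowns at indices $n$ with $\kappa(T_n)\le K$. Our main result is that, for $N\ge3$ and $1\le L\le N/2$,

$$\frac4{\pi^2}\log L-C\log\log N\;\le\;K(N,L)\;\le\;\frac4{\pi^2}\log L+C, \tag{1.2}$$

with an absolute constant $C$. In particular, no family of Toeplitz matrices of growing order breaks down at a fixed fraction of the indices while the preceding submatrices stay uniformly well conditioned. The Toeplitz structure is essential here. A direct sum of $2\times2$ exchange matrices has a breakdown at every second index, and all its nonsingular leading submatrices are orthogonal.

The familiar limitation of look-ahead concerns the length of the steps, which can raise the cost to order $N^3$; see Brent [2]. Our bounds concern their number, and they apply even when all steps have length two.

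The closest earlier results deal with special symbols. For continuous symbols, the singular values of the sections converge in the Hausdorff metric; see Roch [14]. For real piecewise continuous symbols, eigenvalues fill the gaps in the range of the symbol at a logarithmic rate [1]. For two-valued symbols, their dependence on $n$ was studied by Levitin, Sobolev, and Sobolev [13] and determined asymptotically by Deift, Its, and Krasovsky [4]. The example behind the upper bound in (1.2) is of this last kind and is classical. Our contribution is the lower bound, which assumes nothing about a symbol and shows that this example is asymptotically extremal among all Toeplitz matrices. We know of no earlier bound of this generality.

The logarithm in (1.2) comes from triangular truncation, as in the work of Kwapień and Pełczyński [12]. Our use of it was suggested by the lower bound of Høyer, Neerbek, and Shi [10] for quantum ordered search. To reach the sharp constant, we apply the argument at both ends of a Toeplitz submatrix at once.

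Section 2 contains notation and an inequality for triangular matrices. In Section 3, we prove a counting theorem for the eigenvalues of nested block Toeplitz matrices. The lower and upper bounds in (1.2) are derived in Sections 4 and 5, respectively. In Section 6, we count look-ahead steps of arbitrary length. Section 7 records what remains open.

## 2 Preliminaries

In this section, we fix the notation and prove the inequality that produces the logarithm.

### 2.1 Notation

We write $\langle u,v\rangle=u^Hv$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For a square matrix $M$, we denote by $\sigma(M)$ its smallest singular value and by $\|M\|_*$ the sum of its singular values. We set $\operatorname{Re}M=(M+M^H)/2$ and $\kappa(M)=\|M\|/\sigma(M)$, with $\kappa(M)=\infty$ for singular $M$. The eigenvalues of a Hermitian matrix are $\lambda_1(M)\le\lambda_2(M)\le\cdots$.

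Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. An index interval $[m,n]$ consists of integers, and $w|_J$ is the restriction of a sequence $w$ to $J$. The *symbol* of (1.1) is $\sum t_jz^j$, $|z|=1$. If the symbol is bounded, its supremum norm bounds $\|T_n\|$.

### 2.2 Triangular Matrices with Real Part of Low Rank

The next lemma uses a finite-dimensional form of the perturbation determinant argument from the theory of Volterra operators [7].

**Lemma 2.1** *Let $Z=[\langle p_k,q_l\rangle]_{k,l=1,\dots,L}$, where $\|p_k\|,\|q_l\|\le1$. Assume that $Z$ is triangular, that $\operatorname{rank}\operatorname{Re}Z\le\rho$, and that the numbers $\gamma_k=\operatorname{Re}Z_{kk}$ are nonnegative with arithmetic mean at least $\gamma>0$. Then*

$$L\le e^2\rho\,\gamma^{-2}\exp\Big(\frac{\pi}{2\gamma}\Big). \tag{2.1}$$

*Proof.* The matrix $Z$ is a product of two matrices of Frobenius norm at most $\sqrt L$, so $\|Z\|_*\le L$. Write $Z=R+\mathrm iY$ with $R$ and $Y$ Hermitian. Then $\|R\|_*,\|Y\|_*\le L$. Let $y_j$ be the eigenvalues of $Y$, and let $s_j$ be the nonzero singular values of $R$. For $t>0$, we have $\|(tI+\mathrm iY)^{-1}\|\le1/t$, and hence

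$$\prod_k(t+\gamma_k)\le|\det(tI+Z)|=|\det(tI+\mathrm iY)|\,\big|\det\big(I+(tI+\mathrm iY)^{-1}R\big)\big|\le\prod_j\sqrt{t^2+y_j^2}\;\prod_j\Big(1+\frac{s_j}t\Big).$$

Divide by $t^L$ and take logarithms. Since $0\le\gamma_k\le1$, concavity gives $\log(1+\gamma_k/t)\ge\gamma_k\log(1+1/t)$. Moreover, $\log(1+u)\le\sqrt u$ and $\sum_j\sqrt{s_j}\le\sqrt{\rho L}$. Therefore,

$$\gamma L\log\Big(1+\frac1t\Big)\le\sum_j\frac12\log\Big(1+\frac{y_j^2}{t^2}\Big)+\sqrt{\frac{\rho L}t}.$$

We integrate over $0<t<\tau:=\gamma^2L/\rho$ and use

$$\int_0^\tau\log\Big(1+\frac1t\Big)dt\ge\log\tau,\qquad\int_0^\infty\frac12\log\Big(1+\frac{y^2}{t^2}\Big)dt=\frac\pi2|y|.$$

The result is $\gamma L\log\tau\le\pi L/2+2\gamma L$, which is (2.1). □

## 3 Eigenvalues of Nested Block Toeplitz Matrices

Throughout this section, $A_n=[\,a_{i-j}\,]_{i,j=0,\dots,n}$, $n\le N$, are Hermitian block Toeplitz matrices with $b\times b$ blocks, and $\|A_N\|\le1$. The matrix $A_{-1}$ is empty. For integers $n,d$ with $1\le d\le n+1$ and $n+d\le N$, we set

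$$\Delta(n,d):=\max_i\big|\lambda_i(A_{n+d}\oplus A_{n-d})-\lambda_i(A_n\oplus A_n)\big|. \tag{3.1}$$

Every eigenvalue of $A_{n+d}$ or $A_{n-d}$ is thus within $\Delta(n,d)$ of an eigenvalue of $A_n$. A family of such pairs $(n_k,d_k)$, $k=1,\dots,L$, is called *nonoverlapping* if $n_k+d_k\le n_{k+1}$ for $k<L$. We will show that only few pairs in such a family can have large $\Delta$.

### 3.1 A Rotation of the Boundary

Set $a_j=0$ for $|j|>N$. On square summable sequences $w:\mathbb Z\to\mathbb C^b\otimes\mathbb C^2$, define

$$(\mathcal Aw)(i)=\sum_j(a_{i-j}\otimes I_2)\,w(j),\qquad(\Omega w)(i)=\Big(I_b\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}\Big)w(i).$$

The operator $\mathcal A$ is Hermitian, and its compression to any $N+1$ consecutive indices has norm at most 1. The operator $\Omega$ is unitary and skew-Hermitian, and it commutes with $\mathcal A$.

Fix a pair $(n,d)$, and let $e_\theta=[\cos\theta\ \ \sin\theta]^T$. Let $\mathcal V(\theta)$ be the space of all $w$ supported in $[0,n+d]$ such that

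$$w(j)\in\mathbb C^b\otimes e_0\quad(0\le j<d),\qquad w(j)\in\mathbb C^b\otimes e_\theta\quad(n<j\le n+d).$$

If $\chi$ is the projection onto the indices $j>n$, then the unitary operator $Q(\theta)=\exp(\theta\Omega\chi)$ maps $\mathcal V(0)$ onto $\mathcal V(\theta)$. Let $B(\theta)$ be the compression of $Q(\theta)^H\mathcal AQ(\theta)$ to $\mathcal V(0)$.

For $\theta=0$, the two components of $w\in\mathcal V(\theta)$ occupy $[0,n+d]$ and $[d,n]$. For $\theta=\pi/2$, they occupy $[0,n]$ and $[d,n+d]$. By the Toeplitz structure, we have the unitary equivalences

$$B(0)\simeq A_{n+d}\oplus A_{n-d},\qquad B(\pi/2)\simeq A_n\oplus A_n. \tag{3.2}$$

We write $B_k$ and $\chi_k$ for the objects that belong to $(n_k,d_k)$.

**Lemma 3.1** *Let $x_0\in\mathbb R$ and $\eta>0$. Assume that, for each $k=1,\dots,L$, there is an index $i$ with $\lambda_i(B_k(0))\le x_0$ and $\lambda_i(B_k(\pi/2))\ge x_0+\eta$. Then there are $x\in\mathbb R$ and unit vectors $w_k$ such that $r_k:=(\mathcal A-xI)w_k$ and $r_k^+:=\chi_kr_k$ have the following properties.*

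*(i) $w_k$ is supported in $[0,n_k+d_k]$, and $r_k$ vanishes on $[d_k,n_k]$.*

*(ii) $\|r_k|_J\|\le1$ for each interval $J\supseteq[0,n_k+d_k]$ with at most $N+1$ elements.*

*(iii) The numbers $\gamma_k:=2\operatorname{Re}\langle r_k^+,\Omega w_k\rangle$ are positive, and their mean is at least $2\eta/\pi$.*

*Proof.* By Rellich's theorem [11, Chapter II, §6], a Hermitian matrix that depends analytically on a real parameter has analytic eigenvalues and analytic orthonormal eigenvectors. Two such eigenvalue branches either coincide or meet finitely often in $[0,\pi/2]$. Hence $\mu_k(\theta):=\lambda_i(B_k(\theta))$ is continuous on $[0,\pi/2]$ and consists of finitely many pieces of analytic branches.

For $x\in(x_0,x_0+\eta)$, let $\theta_k(x)$ be the smallest $\theta\ge0$ with $\mu_k(\theta)=x$. This function is increasing, with values in $[0,\pi/2]$. Exclude the finitely many $x$ that are critical values of a piece or values at its endpoints. Near any other $x$, the function $\theta_k$ is a local inverse of $\mu_k$, and

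$$\theta_k'(x)=1/\mu_k'(\theta_k(x))>0.$$

The integral of $\theta_k'$ over $(x_0,x_0+\eta)$ is at most $\pi/2$. So there is an $x$, not excluded for any $k$, at which the mean of the $\theta_k'(x)$ is at most $\pi/(2\eta)$. By the inequality of the arithmetic and harmonic means, the mean of the $\mu_k'(\theta_k(x))$ is at least $2\eta/\pi$.

Fix $k$ and $\theta=\theta_k(x)$. Let $y$ be the unit eigenvector of $B_k(\theta)$ on the branch in question, and set $w_k=Q(\theta)y$. Then $w_k\in\mathcal V(\theta)$ and $r_k\perp\mathcal V(\theta)$, which gives (i). Since $\langle w_k,\mathcal Aw_k\rangle=x$, we have $\|r_k|_J\|^2=\|(\mathcal Aw_k)|_J\|^2-x^2\le1$, which is (ii). Finally,

$$\mu_k'(\theta)=\langle y,B_k'(\theta)y\rangle=2\operatorname{Re}\langle\mathcal Aw_k,\Omega\chi_kw_k\rangle=2\operatorname{Re}\langle r_k^+,\Omega w_k\rangle,$$

because $\operatorname{Re}\langle w_k,\Omega\chi_kw_k\rangle=0$. This proves (iii). □

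### 3.2 A Triangular Matrix of Inner Products

The next lemma is purely algebraic. We set $r_k^-:=r_k-r_k^+$. By (i), this vector is supported on the indices $j<d_k$.

**Lemma 3.2** *Let the pairs $(n_k,d_k)$ be nonoverlapping, with $d_k\le h$. Let $x$ be real, and let $w_k$ and $r_k=(\mathcal A-xI)w_k$ satisfy* (i). *Set*

$$X=[\langle r_k^+,\Omega w_l\rangle]_{k,l},\qquad E=[\langle r_k^-,\Omega w_l\rangle]_{k,l}.$$

*Then $X$ is upper triangular, $\operatorname{Re}X=-\operatorname{Re}E$, and $\operatorname{rank}\operatorname{Re}X\le4bh$.*

*Proof.* If $k>l$, then $w_l$ vanishes beyond $n_l+d_l\le n_k$, so $X_{kl}=0$. The entries of $X+E$ are $\langle w_k,(\mathcal A-xI)\Omega w_l\rangle$, and $(\mathcal A-xI)\Omega$ is skew-Hermitian. Hence $\operatorname{Re}(X+E)=0$. Only the indices $0\le j<h$ contribute to $E$, and so $\operatorname{rank}E\le2bh$. □

### 3.3 The Counting Theorem

**Theorem 3.3** *Let $0<\varepsilon\le1$, and let $(n_k,d_k)$, $k=1,\dots,L$, be nonoverlapping pairs with $\Delta(n_k,d_k)\ge\varepsilon$.*

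a) *If $d_k\le h$ for all $k$, then $L\le C\,bh\,\varepsilon^{-4}e^{\pi^2/(2\varepsilon)}$.*

b) *If $d_k=1$ for all $k$ and*

$$n_L-n_1\le\min\{n_1,\;N-1-n_L\}, \tag{3.3}$$

*then $L\le C\,b\,\varepsilon^{-4}e^{\pi^2/(4\varepsilon)}$.*

*Proof.* Set $\eta=\varepsilon-\varepsilon^2/2$, so that $1/\eta\le1/\varepsilon+1$. By (3.2), some ordered eigenvalue of $B_k(\theta)$ has values at $\theta=0$ and $\theta=\pi/2$ that differ by at least $\varepsilon$. These values enclose an interval $[x_0,x_0+\eta]$, where $x_0\in[-1,1]$ is a multiple of $\varepsilon^2/2$.

Sort the pairs by $x_0$ and by the direction of the change. This gives at most $10\varepsilon^{-2}$ classes, each of which inherits the hypotheses. It suffices to bound the size of one class, again denoted by $L$, with $\varepsilon^{-2}$ in place of $\varepsilon^{-4}$. After replacing $A_N$ by $-A_N$ if necessary, we can apply Lemma 3.1.

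For part a), take $Z=X$ in Lemma 2.1, with $p_k=r_k^+|_{[0,N]}$ and $q_l=\Omega w_l$. By Lemmas 3.1 and 3.2, we may use $\rho=4bh$ and $\gamma=\eta/\pi$. Thus $L\le Cbh\,\eta^{-2}e^{\pi^2/(2\eta)}$, as required.

For part b), we also use the reflected vectors

$$\tilde w_k(j)=w_k(n_k+1-j),\qquad\tilde r_k(j)=r_k(n_k+1-j),\qquad\tilde r_k^+=\chi_k\tilde r_k.$$

We have $\tilde r_k=(\tilde{\mathcal A}-xI)\tilde w_k$, where $\tilde{\mathcal A}$ is the Hermitian operator obtained by replacing $a_j$ by $a_{-j}$. The reflected vectors again satisfy (i). By Lemma 3.2, the matrix $\tilde X=[\langle\tilde r_k^+,\Omega\tilde w_l\rangle]$ is upper triangular, and its real part has rank at most $4b$.

Since $\tilde r_k^+$ is the reflection of $r_k^-$, we have $\tilde X_{kk}=E_{kk}$, and so $\operatorname{Re}\tilde X_{kk}=-\gamma_k/2$. Consequently, $Z:=X-\tilde X$ is upper triangular, with

$$\operatorname{Re}Z_{kk}=\gamma_k,\qquad\operatorname{rank}\operatorname{Re}Z\le8b.$$

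Only the indices in $J=[n_1+1,n_L+1]$ contribute to $X$ and $\tilde X$. Hence $Z_{kl}=\langle p_k,q_l\rangle$, where

$$p_k=\begin{bmatrix}r_k^+|_J\\ \tilde r_k^+|_J\end{bmatrix},\qquad q_l=\begin{bmatrix}\Omega w_l|_J\\-\Omega\tilde w_l|_J\end{bmatrix}.$$

It remains to check that these vectors still have norm at most 1.

The upper half of $q_l$ involves the entries of $w_l$ with index greater than $n_1$. The lower half involves those with index at most $n_l-n_1$, and $n_l-n_1\le n_1$ by (3.3). No entry is used twice, so $\|q_l\|\le1$.

The two halves of $p_k$ consist of the entries of $r_k$ on the disjoint intervals $[n_k+1,n_L+1]$ and $[n_k-n_L,0]$. Both lie in $[n_k-n_L,n_L+1]$, which has $2n_L-n_k+2\le N+1$ elements by (3.3). So $\|p_k\|\le1$ by (ii).

Lemma 2.1 now applies with $\gamma=2\eta/\pi$, and it gives $L\le Cb\,\eta^{-2}e^{\pi^2/(4\eta)}$. □

## 4 A Lower Bound for General Toeplitz Matrices

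We return to the matrices (1.1), and we associate with them the blocks

$$a_j=\begin{bmatrix}0&t_j\\ \overline{t_{-j}}&0\end{bmatrix}. \tag{4.1}$$

Then $A_n$ is Hermitian, $\|A_n\|=\|T_n\|$, and the eigenvalues of $A_n$ are the singular values of $T_n$ and their negatives.

### 4.1 Singular Values of Consecutive Submatrices

Let $\delta_n$ be the Hausdorff distance between the sets of singular values of $T_n$ and $T_{n+1}$. Note that $|\sigma(T_n)-\sigma(T_{n+1})|\le\delta_n$.

**Theorem 4.1** *Let $\|T_N\|\le1$ and $0<\varepsilon\le1$. The number of indices $n<N$ with $\delta_n\ge\varepsilon$ is at most*

$$C\varepsilon^{-4}\min\big\{e^{\pi^2/(4\varepsilon)}\log(N+2),\;e^{\pi^2/(2\varepsilon)}\big\}. \tag{4.2}$$

*For Hermitian $T_N$, the same holds with eigenvalues in place of singular values.*

*Proof.* We use the blocks (4.1), or $a_j=t_j$ for the last assertion. If $\delta_n\ge\varepsilon$ and $n\le N-2$, then $\Delta(n,1)\ge\varepsilon$ or $\Delta(n+1,1)\ge\varepsilon$. So it suffices to count the $n\in[0,N-1]$ with $\Delta(n,1)\ge\varepsilon$. Theorem 3.3a), with $h=1$, gives the second bound in (4.2).

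For the first bound, separate the indices $n\le(N-1)/2$ from the others. Split each of the two sets according to the integer $j$ with

$$2^j\le1+\min\{n,N-1-n\}<2^{j+1}.$$

There are at most $C\log(N+2)$ parts. Each has diameter at most $2^j-1$ and distance at least $2^j-1$ from both $0$ and $N-1$. Thus (3.3) holds in each part, and Theorem 3.3b) applies. □

The second bound in (4.2) does not depend on $N$. Letting $N\to\infty$, we obtain the following result.

**Corollary 4.2** *For every bounded symbol, $\delta_n\to0$. In particular, if $\sigma(T_n)\ge c>0$ along an infinite sequence of indices with bounded gaps, then $\liminf_{n\to\infty}\sigma(T_n)\ge c$.*

Thus, for a fixed bounded symbol, if look-ahead steps of bounded length keep the inverses uniformly bounded, then ordinary Levinson steps do so from some index on.

### 4.2 Condition Numbers

We now remove the normalization by $\|T_N\|$. The following statement covers both breakdowns and near-breakdowns.

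**Theorem 4.3** *Let $T_N$ be any complex Toeplitz matrix, and let $K\ge1$. The number $L$ of indices $n<N$ with*

$$\frac1{\kappa(T_n)}-\frac1{\kappa(T_{n+1})}\ge\frac1K \tag{4.3}$$

*satisfies*

$$L\le CK^7e^{\pi^2K/4}\log^2(N+2). \tag{4.4}$$

*Proof.* We may assume that $K\ge2$, and we disregard $n=0$. The numbers $\nu_n=\|T_n\|$ are nondecreasing. Let $m\le n$ be indices that satisfy (4.3) and lie in the same range $[2^j,2^{j+1}-1]$. The column of $T_n$ with index $\lceil n/2\rceil$ contains only entries $t_i$ with $|i|\le m$. These occur in the first row or first column of $T_m$. Hence $\sigma(T_n)\le\sqrt2\,\nu_m$, and

$$0<\nu_m\le\nu_n\le K\sigma(T_n)\le\sqrt2\,K\nu_m.$$

Group the indices that satisfy (4.3) by the values of $j$ and $\lfloor K^2\log\nu_n\rfloor$. By the last inequality, there are at most $CK^3\log(N+2)$ groups.

Let $N'$ be the largest member of a group, and let $n<N'$ be another member. Then $(1-K^{-2})\nu_{N'}\le\nu_n\le\nu_{n+1}\le\nu_{N'}$, and therefore

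$$\frac{\sigma(T_n)-\sigma(T_{n+1})}{\nu_{N'}}\ge\frac{1-K^{-2}}{\kappa(T_n)}-\frac1{\kappa(T_{n+1})}\ge\frac1K-\frac1{K^2}=:\varepsilon.$$

Here $1/\varepsilon\le K+2$. By Theorem 4.1, applied to $T_{N'}/\nu_{N'}$, the group has at most $CK^4e^{\pi^2K/4}\log(N+2)$ members. □

**Corollary 4.4** *Let $N\ge3$. If $T_N$ has $L\ge1$ breakdowns at indices $n$ with $\kappa(T_n)\le K$, then*

$$K\ge\frac4{\pi^2}\log L-C\log\log N.$$

*Proof.* These indices satisfy (4.3). If $K\le\log N$, take logarithms in (4.4). Otherwise, the claim follows from $L\le N$. □

## 5 The Special Case of Skew-Symmetric Toeplitz Matrices

In this section, we show that the constant in Corollary 4.4 cannot be increased. Consider

$$t_j=\frac2{\pi j}\quad(j\text{ odd}),\qquad t_j=0\quad(j\text{ even}). \tag{5.1}$$

The symbol is $\mathrm i\operatorname{sign}(\sin\theta)$ at $z=e^{\mathrm i\theta}$, so $\|T_n\|\le1$. Each $T_{2m}$ is skew-symmetric of odd order and hence singular. If the even indices are listed first, then $T_{2m-1}$ becomes

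$$\begin{bmatrix}0&-\Gamma_m^T\\ \Gamma_m&0\end{bmatrix},\qquad\Gamma_m=\Big[\frac1{\pi(i-j+\frac12)}\Big]_{i,j=0,\dots,m-1}.$$

The Cauchy–Toeplitz matrices $\Gamma_m$ were studied by Tyrtyshnikov [15]. The leading term in the next estimate can also be read off from [4, Section 5]. We give a direct proof.

**Lemma 5.1** *For the entries* (5.1) *and all $m\ge1$,*

$$\kappa(T_{2m-1})\le\|\Gamma_m^{-1}\|\le\frac4{\pi^2}\log m+C.$$

*Proof.* Only the second inequality needs proof. Set $x_i=i+\frac34$, $y_j=j+\frac14$, and $g_i=4^{-i}\binom{2i}i$. Cauchy's inversion formula gives

$$(\Gamma_m^{-1})_{ji}=\frac{\pi}{x_i-y_j}\cdot\frac{\prod_l(x_i-y_l)}{\prod_{l\ne i}(x_i-x_l)}\cdot\frac{\prod_l(x_l-y_j)}{\prod_{l\ne j}(y_l-y_j)}=\frac{u_i\,u_{m-1-j}}{\pi(x_i-y_j)},$$

where $u_i=\pi(i+\frac12)g_ig_{m-1-i}$. Let

$$\phi(x)=\sqrt{\frac x{m-x}},\qquad\omega(x)=\sqrt{\frac1x+\frac1{m-x}},\qquad\xi_i=\frac1{i+1}+\frac1{m-i}.$$

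By Stirling's formula, $u_i=\alpha_i\phi(x_i)$ and $u_{m-1-j}=\beta_j/\phi(y_j)$, with positive numbers $\alpha_i,\beta_i=1+\mathcal O(\xi_i)$, uniformly in $m$. Hence

$$\pi(\Gamma_m^{-1})_{ji}=\pi\alpha_i(\Gamma_m)_{ij}\beta_j+\alpha_iP_{ij}\beta_j, \tag{5.2}$$

where

$$P_{ij}=\frac{\phi(x_i)/\phi(y_j)-1}{x_i-y_j}=\omega(x_i)\,\omega(y_j)\,\frac{\phi(x_i)}{\phi(x_i)+\phi(y_j)}>0.$$

The first term on the right of (5.2) defines a matrix of norm at most $C$. For $i<j$, we have $x_i<y_j$ and

$$P_{ij}\le\omega(x_i)\,\omega(y_j)\,\frac{\phi(x_i)}{\phi(y_j)}=\frac m{(m-x_i)y_j}\le\frac1{y_j}+\frac1{m-x_i}\le\frac1j+\frac1{m-1-i}.$$

By Hardy's inequality for arithmetic means, the strictly upper triangular part of $P$ therefore has norm at most 4.

For $i\ge j$, we have $\alpha_iP_{ij}\beta_j\le\zeta_i\zeta_j$, where $\zeta_i=\max\{\alpha_i\omega(x_i),\beta_i\omega(y_i)\}$. Since $\zeta_i^2=\xi_i+\mathcal O(\xi_i^2)$,

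$$\ell:=\sum_i\zeta_i^2=2\log m+\mathcal O(1).$$

The integration operator $f\mapsto\int_0^xf$ on $L^2(0,\ell)$ has norm $2\ell/\pi$. Compress it to the normalized indicator functions of consecutive intervals of lengths $\zeta_i^2$. The resulting matrix is lower triangular, with entries $\zeta_i\zeta_j$ below the diagonal and $\zeta_i^2/2$ on it. So the lower triangular part of $[\alpha_iP_{ij}\beta_j]$ has norm at most $2\ell/\pi+C$. Altogether, $\pi\|\Gamma_m^{-1}\|\le(4/\pi)\log m+C$. □

For $L\le N/2$, the matrix (5.1) has breakdowns at $n=1,3,\dots,2L-1$. Together with Corollary 4.4, this proves our main result.

**Theorem 5.2** *The inequalities* (1.2) *hold for all $N\ge3$ and $1\le L\le N/2$. Moreover, with the infimum taken over all real, or over all complex, skew-symmetric Toeplitz matrices $T_N$,*

$$\inf_{T_N}\ \max_{n\le N,\ n\text{ odd}}\kappa(T_n)=\frac4{\pi^2}\log N+\mathcal O(\log\log N).$$

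For the second assertion, note that if the maximum is finite, then every odd $n<N$ is a breakdown. The example (5.1), with $N=2L$, also shows that $\pi^2/4$ cannot be lowered in (4.2) or (4.4).

## 6 Look-Ahead Steps of Arbitrary Length

A submatrix may become ill-conditioned over several indices, and a look-ahead step may then be long. In this section, we bound the number of such steps and show that the bounds have the right order.

### 6.1 An Upper Bound

**Theorem 6.1** *Let $\|T_N\|\le1$ and $0<\varepsilon\le1$. Assume that*

$$0\le n_1<m_1\le n_2<m_2\le\dots\le n_L<m_L\le N$$

*and that $\sigma(T_{n_k})-\sigma(T_{m_k})\ge\varepsilon$ for all $k$. Then, for each $h>0$, at most $Ch\,\varepsilon^{-4}e^{\pi^2/(2\varepsilon)}$ indices $k$ have $m_k-n_k\le h$. Furthermore,*

$$L\le C\varepsilon^{-2}e^{\pi^2/(4\varepsilon)}\sqrt N.$$

*Proof.* Use the blocks (4.1), and set $d_k=m_k-n_k$. Among the pairs with $d_k\le h$, at most $h$ violate $d_k\le n_k+1$. For the others, $\Delta(n_k,d_k)\ge\varepsilon$, since the eigenvalue $\sigma(T_{m_k})$ of $A_{m_k}$ has distance at least $\varepsilon$ from the spectrum of $A_{n_k}$. Theorem 3.3a) gives the first claim.

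Write that bound as $\Theta h$. At most $N/h$ pairs have $d_k>h$, so $L\le\Theta h+N/h$. Now choose $h=\sqrt{N/\Theta}$. □

Consider a look-ahead method, with any strategy, whose accepted submatrices all satisfy

$$\|T_N\|\,\|T_n^{-1}\|\le K. \tag{6.1}$$

We call a step between two accepted submatrices *essential* if it skips some $T_m$ with $\sigma(T_m)\le\|T_N\|/(2K)$. Theorem 6.1, with $\varepsilon=1/(2K)$, has the following consequence.

**Corollary 6.2** *Under condition* (6.1), *there are at most $CK^4e^{\pi^2K}h$ essential steps of length at most $h$, and at most $CK^2e^{\pi^2K/2}\sqrt N$ essential steps in all.*

For fixed $K$ and fixed maximal step length, the number of essential steps is thus bounded independently of the order of the matrix.

### 6.2 An Example

We now show that, for every sufficiently large fixed $K$, the orders $h$ and $\sqrt N$ in Corollary 6.2 are attained.

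**Theorem 6.3** *There is an absolute constant $K_0$ with the following property. For every $\delta>0$, there is a positive integer $c$ such that, for all $M\ge1$ and*

$$h=cM,\qquad N=2cM^2,\qquad n_k=(M+k-1)h\quad(k=1,\dots,M+1),$$

*some complex Toeplitz matrix $T_N$ of norm 1 satisfies:*

*(i) $\sigma(T_n)\ge1/K_0$ for all $n\le n_1$ and for $n=n_2,\dots,n_{M+1}=N$;*

*(ii) for each $k\le M$, there is an $m_k$ with $n_k<m_k<n_{k+1}$ and $\sigma(T_{m_k})\le\delta$.*

*Proof.* We first construct one singular submatrix. We then place $M$ copies of it in separate frequency windows.

*The building block.* For a polynomial $F$, let $\Lambda_p(F)$ be the lower triangular Toeplitz matrix of order $p$ with symbol $F$. For even $s\ge4$, set $F=((1+z)/2)^s$ and $G_0=((1-z)/2)^s$. Then

$$\operatorname{tr}\big(\Lambda_p(F)\Lambda_p(G_0)^T\big)=4^{-s}\sum_{j<p}(p-j)(-1)^j\binom sj^2.$$

The second difference of this sequence at $p=s/2$ has modulus $4^{-s}\binom s{s/2}^2\ge(s+1)^{-2}$. So, for some $1\le p\le s$, the trace has modulus at least $\frac14(s+1)^{-2}$. The product then has an eigenvalue $\mu$ with

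$$1\le\beta:=1/|\mu|\le4(s+1)^3.$$

Set $G=G_0/\mu$. Then $I-\Lambda_p(F)\Lambda_p(G)^T$ is singular, and on the unit circle

$$|F|\le1,\qquad|G|\le\beta,\qquad|F(z)G(1/z)|\le\beta\,2^{-s}. \tag{6.2}$$

We fix $s$ so large that $4\beta^22^{-s}\le\frac14$. Now $s$, $p$, and $\beta$ are absolute constants.

*The windows.* Choose a positive integer $R$ with

$$24\beta^2/R^2\le\tfrac14,\qquad2(1+\beta)\sqrt{2p/R}\le\delta.$$

Set $q=RM$, $D=Rq$, and $c=(s+2)R^2$, so that $h=(s+2)D$. Let

$$W(\theta)=\Big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Big)^2=\sum_{|j|<q}\frac{q-|j|}{q^2}e^{\mathrm ij\theta},\qquad W_k(e^{\mathrm i\theta})=W\Big(\theta-\frac{2\pi k}M\Big),$$

for $k=1,\dots,M$. The $q$ translates of $W$ by multiples of $2\pi/q$ sum to 1, so $\sum_kW_k\le1$. Also, $W(\theta)\le(\pi/(q\theta))^2$ for $|\theta|\le\pi$. At any point, the windows other than the nearest one therefore sum to at most $2R^{-2}\sum_{j\ge1}(2j-1)^{-2}\le3/R^2$. It follows that

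$$\sum_{k\ne l}W_kW_l\le6/R^2. \tag{6.3}$$

We define $T_N$ by the symbol

$$t=1+\sum_{k=1}^MW_k\,(f_k+g_k),\qquad f_k=z^{n_k+D}F(z^D),\quad g_k=z^{-n_k-D}G(z^{-D}).$$

Then $1\le\|T_N\|\le2+\beta$, so it suffices to prove (i) and (ii) before normalization. The exponents in $W_kf_k$, and the negatives of those in $W_kg_k$, lie strictly between $n_k$ and $n_{k+1}$.

*Proof of* (i). For $n\le n_1$, we have $T_n=I$. Let $n=n_k$, and set $f=\sum_{l<k}W_lf_l$ and $g=\sum_{l<k}W_lg_l$. Then $T_n=I+V+U$, where $V$ and $U$ are the triangular Toeplitz matrices with symbols $f$ and $g$. We have $\|f\|_\infty\le1$ and $\|g\|_\infty\le\beta$. Moreover, $V^2=U^2=0$, because all exponents exceed $N/2$ in modulus. By (6.2) and (6.3),

$$\|fg\|_\infty\le\beta\,(2^{-s}+6/R^2).$$

View $f$ and $g$ as multiplication operators on Laurent series. Let $\Pi_+$ and $\Pi_-$ project onto the exponents $\ge0$ and $\le n$, respectively. Then $V=\Pi_-f\Pi_+$ and $U=\Pi_+g\Pi_-$. The exponents of $g$ are at least $-n$, so $\Pi_+g(I-\Pi_-)=g(I-\Pi_-)$. Hence

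$$VUV=\Pi_-f\,\Pi_+\,(gf)\,\Pi_+-\Pi_-\,(fg)\,(I-\Pi_-)f\,\Pi_+,$$

and $\|VUV\|\le2\|fg\|_\infty$. Consequently,

$$\|(V+U)^4\|=\|VUVU+UVUV\|\le4\beta^2(2^{-s}+6/R^2)\le\tfrac12.$$

The Neumann series gives $\|T_n^{-1}\|\le8(1+\beta)^3$. This proves (i), with $K_0=8(2+\beta)(1+\beta)^3$.

*Proof of* (ii). Let $m_k=n_k+(p+1)D-1$. The symbol $1+f_k+g_k$ is a function of $z^D$, and its Toeplitz matrix of order $m_k+1$ is $S\otimes I_D$, where

$$S=\begin{bmatrix}I_p&0&\Lambda_p(G)^T\\0&I&0\\ \Lambda_p(F)&0&I_p\end{bmatrix}.$$

By the choice of $G$, the matrix $S$ has a unit null vector $x$, and $x$ has at most $2p$ nonzero entries. We identify vectors with polynomials and set

$$y(z)=D^{-1/2}\sum_{j=0}^{D-1}\big(e^{-2\pi\mathrm ik/M}z\big)^j,\qquad v(z)=x(z^D)\,y(z).$$

Then $v$ is a unit null vector of $S\otimes I_D$. On the unit circle, $|x|\le\sqrt{2p}$ and

$$|t-1-f_k-g_k|\le2(1+\beta)(1-W_k).$$

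Furthermore, with the normalized measure on the circle,

$$\int(1-W_k)^2|y|^2\le\int(1-W_k)|y|^2=\sum_{|j|<q}\frac{q-|j|}{q^2}\cdot\frac{|j|}D\le\frac1R.$$

Thus $\|T_{m_k}v\|\le2(1+\beta)\sqrt{2p/R}\le\delta$. □

For $K\ge K_0$ and $\delta=1/(2K)$, accept the submatrices listed in (i). Then (6.1) holds, and there are $M=h/c=\sqrt{N/(2c)}$ essential steps of length $h$.

## 7 Concluding Remarks

We have shown that $L$ breakdowns in a Toeplitz matrix force a condition number of $(4/\pi^2)\log L$ among the submatrices that precede them, up to an error of order $\log\log N$, and that this value is attained. For a fixed bound on the accepted inverses, we also found the exact orders in $h$ and $N$ of the number of essential look-ahead steps.

These are statements about the matrices (1.1). They hold for every look-ahead strategy, but they do not bound the rounding errors of a particular implementation. The forced growth is also slow. By Lemma 5.1, accepted submatrices with modest condition numbers are compatible with a look-ahead step at every opportunity in very large matrices.

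One constant remains undetermined. Consider the largest number of breakdowns, over all orders $N$, at indices $n$ that satisfy (6.1). By Lemma 5.1 and Theorem 4.1, its logarithm lies between $(\pi^2/4-o(1))K$ and $(\pi^2/2+o(1))K$ as $K\to\infty$. The lower value is the correct one if $N$ is restricted by $\log\log N=o(K)$. We do not know whether the factor $\log(N+2)$ in (4.2) can be removed.
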